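# Under-Parameterized Peaks Survive Isotropic Alignment and a Marchenko–Pastur Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia attribute the usual position of the double descent peak to two conditions: the targets are isotropic in the eigenbasis of the Gram matrix, and the Stieltjes transform of the spectrum at zero peaks at the interpolation point. They obtain an under-parameterized peak by breaking either one. We determine what remains possible when both hold. For least squares on spiked data with $K$ levels of input noise, the largest possible number of under-parameterized peaks is exactly $\max(K-3,0)$. When $K$ is unrestricted, every continuous function that is at least the classical risk $c/(1-c)$ on $0<c<1$ occurs as a limiting risk curve. This happens even with a Marchenko–Pastur spectrum, and with target coordinates that are asymptotically indistinguishable in total variation from independent Gaussian noise.

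## 1 Introduction

Consider least squares regression with $n$ data points in dimension $d$, and let $c=d/n$. In the standard picture of double descent, the risk increases throughout the under-parameterized regime $c<1$ and peaks at $c=1$ [2, 3].

Li and Sonthalia [1] gave two models whose peak lies at some $c<1$, and proposed an explanation. The norm of the estimator is a function of the spectrum of the Gram matrix and of the alignment between the targets and its eigenvectors. They isolate one assumption on each, and each of their models violates one of the assumptions.

The natural way to complete this theory would be a converse: *if both assumptions hold, there is no under-parameterized peak.* This paper finds how far the converse is true. We combine the ingredients of their two examples, a strong spike and a mixture, and we use no regularization.

**Contributions.**

- **The risk has a second term.** We compute the limiting risk for spiked data whose input noise has $K$ possible variances (Theorem 1). It is a multiple of the squared norm of the estimator, plus an error along the spikes.
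- **The exact number of peaks.** Under both assumptions, the risk is strictly increasing on $(0,1)$ if $K\le3$. For $K\ge4$ it has at most $K-3$ peaks there, and a mixture of $K$ Gaussians attains this number (Theorem 2).
- **All risk curves occur.** Without a bound on $K$, the only restriction on a continuous risk curve is the lower bound $c/(1-c)$. One spike suffices (Theorem 3 and Corollary 1).
- **Stronger isotropy does not help.** In these last examples, the joint law of all eigenvalues and all target coordinates is as close as we like, in total variation, to its law for pure noise targets.

**Organization.** Section 2 reviews earlier work, and Section 3 states the two assumptions. Section 4 gives the risk formula and counts the peaks. Section 5 constructs arbitrary risk curves. Complete proofs are in Appendix A.

## 2 Prior Work on Multiple Descent

The reference model has $x\sim\mathcal N(0,I/d)$ and independent output noise of variance one. For $c<1$, its excess risk tends to $c/(1-c)$ and its training error tends to $1-c$ [3]. Several ways of producing other peaks are known.

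1. The covariance can have well-separated scales [4], or features with designed distributions can be appended one at a time. The latter gives arbitrary patterns of ascent and descent in the over-parameterized regime [5].
2. The design can lose rank at several aspect ratios. This drives the second example of [1]. Huang et al. [6] locate such peaks for Gaussian variance profiles. Heterogeneous groups also create peaks in linear random feature models [7].
3. Ridge regularization can make the alignment non-isotropic, as in the first example of [1].
4. In fixed dimension, suitable discrete distributions make least squares non-monotone at any chosen sample size [8].

To our knowledge, no earlier work exhibits or counts under-parameterized peaks subject to both assumptions of [1]. Table 1 gives the comparison.

**Table 1.** The risk on $0<c<1$.

| Model | Assumption violated | Risk curve | Reference |
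|---|---|---|---|
| Isotropic Gaussian | None | Increasing | [3] |
| Spike with ridge | Alignment | A peak at $1/(1+\mu^2)$ for ridge $\mu^2$ | [1] |
| Mixture with a rank-one component | Spectrum | A peak at the weight of the full-rank component | [1] |
| Spikes, $K$ noise levels | None | Up to $\max(K-3,0)$ peaks, sharp | Theorem 2 |
| One spike, many noise levels | None | Any continuous curve $\ge c/(1-c)$ | Corollary 1 |

**Least squares with varying input norms.** The closest mechanism to ours is due to Shamir [9]. For $d\gg n$, he showed that high-dimensional nuisance features turn the minimum norm interpolator into a weighted least squares fit on the remaining features, which is biased under misspecification. Theorem 1 uses a proportional version of this idea, in which the weights move with $c$. The effect of varying norms on the variance is also known [10], as is the lower bound $c/(1-c)$ for independent output noise [11]. Our contribution is to determine what this reweighting can do when the alignment must be isotropic.

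## 3 Two Spectral Assumptions

Let $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$ hold $n$ independent copies of $(x,y)$, with $\mathbb Ey^2=1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X^TX$, and let $V$ be an orthogonal matrix of eigenvectors. The signs of the eigenvectors and the basis of the kernel are chosen uniformly at random. The least squares estimator $\hat\beta=(X^T)^\dagger Y$ satisfies
$$\|\hat\beta\|^2=\sum_{\lambda_i>0}\frac{(V^TY)_i^2}{\lambda_i}.$$

All limits of random quantities are in probability, as $d,n\to\infty$ with $d/n\to c$.

**Definition 1.** The *spectral measure* and the *alignment measure* are
$$\nu^n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \alpha^n=\frac1n\sum_{i=1}^n(V^TY)_i^2\,\delta_{\lambda_i}.$$
Their weak limits are denoted by $\nu_c$ and $\alpha_c$. We set $G(c)=c^{-1}\int_{t>0}t^{-1}\,d\nu_c(t)$.

In the reference model, $\nu_c$ is a Marchenko–Pastur law. There $G(c)=c/(1-c)$ for $c<1$, and $G(c)=1/(c-1)$ for $c>1$.

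> **Assumption 1 (Isotropic alignment).** $\alpha_c=\nu_c$ for every $c>0$.

> **Assumption 2 (Stieltjes transform peak).** $G$ is strictly increasing on $(0,1)$, strictly decreasing on $(1,\infty)$, and diverges at $1$.

Assumption 2 is stronger than its counterpart in [1], which asks only for a local maximum at $1$. Assumption 1 is the limiting form of their requirement that $V^TY$ be isotropic. In Section 5 we also control the law of the whole vector $V^TY$.

## 4 The Number of Noise Levels Limits the Number of Peaks

### 4.1 Model Assumptions

**Assumption 3.** The triple $(\rho,\xi,y)\in(0,\infty)\times\mathbb R^r\times\mathbb R$ has a law that does not depend on $d$, with
$$\mathbb E\xi\xi^T=I_r,\qquad \mathbb Ey^2=1,\qquad \mathbb E\xi y=0.$$
The *noise level* $\rho$ has law $\pi=\sum_{k=1}^K\pi_k\delta_{\rho_k}$, where $\rho_1<\dots<\rho_K$ and all $\pi_k>0$. With $p=d-r$ and an independent $z\sim\mathcal N(0,I_p)$, the input is
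$$x=\big(\ell\,\xi,\ \sqrt{\rho/p}\;z\big).$$
The spike strength $\ell=\ell_d\ge1$ is arbitrary.

The choice $\ell=1$ is the scaling of the spiked model in [1]. The condition $\mathbb E\xi y=0$ makes zero the best linear predictor. It is only a normalization for the risk, since adding a linear function of $x$ to $y$ leaves the excess risk unchanged when $X$ has rank $d$. The excess risk is
$$\mathcal R_n=\mathbb E\big[(y-\hat\beta^Tx)^2\mid X,Y\big]-1.$$

We allow $y$ to depend on $(\rho,\xi)$. Some dependence is necessary. With independent output noise and $X$ of rank $d$, the risk averaged over the noise is $\operatorname{Tr}(\mathbb E[xx^T](XX^T)^{-1})$, which cannot increase when a data point is added.

### 4.2 Risk and Peak Count

Write $\bar\rho=\mathbb E\rho$ and
$$\psi(h)=\mathbb E\,\frac{\rho h}{1+\rho h}.$$
The equation $\psi(h)=c$ defines an increasing bijection $h=h(c)$ from $(0,1)$ onto $(0,\infty)$.

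In the Hilbert space of square-integrable random variables, let $J$ be multiplication by $\rho$. Let $W$ be the span of the coordinates of $\xi$, with orthogonal projection $P$. Define
$$S=(I-P)J|_{W^\perp},\qquad T=PJ|_{W^\perp}.$$
Note that $y\in W^\perp$. Let $\omega$ be the spectral measure of $S$ at $y$, and put
$$\Phi(h)=\int\frac{d\omega(s)}{1+sh},\qquad D(h)=h^2\,\|T(I+hS)^{-1}y\|^2 .$$

**Theorem 1 (Risk Formula).** *Under Assumption 3, the limits $\nu_c$ and $\alpha_c$ exist. Assumption 1 holds if and only if $\omega=\pi$. Assumption 2 always holds, with*
$$G(c)=\lim\tfrac1d\operatorname{Tr}(XX^T)^\dagger=\begin{cases}h(c)&c<1,\\ \mathbb E[\rho^{-1}]/(c-1)&c>1.\end{cases}$$
*Suppose that Assumption 1 holds and $c<1$. Then the mean squared training error tends to $1-c$, the quantity $\|\hat\beta\|^2/d$ tends to $G(c)$, and*
$$\mathcal R_n\to\mathcal R(c)=\bar\rho\,h(c)+D(h(c))\ \ge\ \frac c{1-c}.\tag{1}$$

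*Sketch.* Fitting the $p$ noise coordinates leaves a least squares problem in the spike coordinates. In that problem, a point of level $\rho$ has weight $1/(1+\rho h)$. Its minimum value is $\Phi(h)$, which determines the alignment. Its minimizer has squared norm $D(h)$, which enters the risk. ∎

Isotropy prescribes the minimum value of the weighted problem. It constrains the minimizer only indirectly, and the next theorem measures that constraint. By a *peak* we mean a local maximum.

**Theorem 2 (Exact Number of Peaks).** *Suppose Assumptions 1 and 3 hold.*

1. *If $K\le3$, then $\mathcal R$ is strictly increasing on $(0,1)$.*
2. *If $K\ge4$, then $\mathcal R$ has at most $K-3$ peaks in $(0,1)$.*

*For each $K\ge4$, some mixture of $K$ centered Gaussian laws for $(x,y)$ satisfies Assumptions 1–3 and has exactly $K-3$ peaks in $(0,1)$.*

The upper bound holds for any number of spikes and any law of $(\xi,y)$.

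*Sketch.* Isotropy places the poles of $D$ at the points $-1/\rho_k$. An operator inequality removes the poles belonging to the two extreme levels, and a rule of signs then bounds the number of critical points. The examples come from the following proposition. ∎

**Proposition 1 (Isotropic Examples).** *Fix $\pi$ with $K\ge3$, and real numbers $v_2,\dots,v_{K-1}$ such that*
$$\sum_{k=2}^{K-1}\frac{v_k^2}{\pi_k(\rho_k-\rho_1)}\le\rho_K-\rho_{K-1}.\tag{2}$$
*There is a mixture of $K$ centered Gaussians that satisfies Assumptions 1–3 and has*
$$D(h)=\sum_{k=2}^{K-1}\frac{\pi_k(\rho_k-\rho_1)(\rho_{K-1}-\rho_k)\,h^2}{(1+\rho_kh)^2}+\Big(\sum_{k=2}^{K-1}\frac{v_kh}{1+\rho_kh}\Big)^2.\tag{3}$$

### 4.3 The Risk Can Peak While the Norm Is Monotone

Take levels $(1,2,20,10^5)$, weights $(0.2-10^{-5},\,0.4,\,0.4,\,10^{-5})$, and $(v_2,v_3)=(-100,500)$. Condition (2) holds, and
$$\mathcal R=(10-10^{-5})h+\frac{7.2h^2}{(1+2h)^2}+\left(\frac{200h(2-5h)}{(1+2h)(1+20h)}\right)^2.$$
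The risk starts at zero. It is about $63.8$ at $h=0.05$, where $c\approx0.25$. It falls to about $4.4$ at $h=0.4$, where $c\approx0.59$.

**Connection to prior double descent theory.** Li and Sonthalia showed that the norm of the estimator can peak while the risk does not. Here the reverse happens: the limiting norm is strictly increasing, and the training error is the straight line $1-c$. The spike coordinates carry an $O(1/d)$ fraction of $\|\hat\beta\|^2$ but a constant fraction of the risk. How much of $\hat\beta$ lies in those coordinates depends on the left singular vectors of $X$, which neither assumption mentions.

## 5 Every Curve Above the Classical Risk Occurs

We now leave $K$ free and ask for a stronger form of isotropy. With $\lambda=(\lambda_1,\dots,\lambda_n)$, define
$$\mathrm{TV}_n=d_{\mathrm{TV}}\big(\operatorname{Law}(\lambda,V^TY),\ \operatorname{Law}(\lambda)\otimes\mathcal N(0,I_n)\big).$$
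The second law is the one obtained when the targets are replaced by independent standard Gaussian noise.

**Theorem 3 (Arbitrary Risk Curves).** *Let $f:[0,1]\to[0,\infty)$ be continuous with $f(0)=0$, and let $\varepsilon>0$. There is a finite mixture of centered Gaussians with $r=1$ that satisfies Assumptions 1–3 and has the following properties.*

1. *$\mathbb E|\rho-\rho^{-1}|\le\varepsilon$.*
2. *$|\mathcal R(c)-\bar\rho\,G(c)-f(c)|\le\varepsilon$ for all $c\in(0,1)$.*
3. *If $\ell_d$ grows fast enough, then $\limsup\mathrm{TV}_n\le\varepsilon$ for all $c\in(0,1)$.*

The levels and weights do not depend on $d$, so every component makes up a positive fraction of the training set. Only part 3 needs a growing spike. The other claims hold at $\ell=1$.

*Sketch.* We approximate $\sqrt f$ by a rational function. An arrowhead matrix encodes this function as a small signal in the targets that has a large effect on the fitted spike coefficient. The signal adds atoms to $\omega$. We cancel them exactly by lowering the output noise on other components. A second moment calculation shows that the remaining sampling fluctuations are almost invisible in $(\lambda,V^TY)$. ∎

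Letting $\varepsilon$ decrease slowly with $d$ removes all the approximations.

**Corollary 1 (Marchenko–Pastur Spectrum).** *Let $F$ be continuous on $(0,1)$, with $F(c)\ge c/(1-c)$. There are finite Gaussian mixtures on $\mathbb R^d\times\mathbb R$, depending on $d$ but not on $n$, with the following properties. For $c\ne1$, both $\nu^n$ and $\frac1d\operatorname{Tr}(XX^T)^\dagger$ have the same limits as in the reference model. For $c<1$,*
$$\mathrm{TV}_n\to0,\qquad \frac{\|\hat\beta\|^2}d\to\frac c{1-c},\qquad \mathcal R_n\to F(c).$$

Together with (1), Theorem 3 identifies the locally uniform limits of risk curves under Assumptions 1–3. They are exactly the continuous functions that are at least $c/(1-c)$.

**Connection to prior double descent theory.** The norm and training error of every ridge estimator are functions of $(\lambda,V^TY)$, and so is generalized cross-validation. In Corollary 1, no test based on these quantities can asymptotically distinguish the targets from pure noise at a given $c<1$. Yet pure noise targets on the same inputs give the increasing risk $c/(1-c)$.

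## 6 Conclusion

In the spiked model, the two assumptions of Li and Sonthalia rule out under-parameterized peaks precisely when there are at most three noise levels. Each further level allows one more peak. With no bound on the number of levels, the assumptions give the classical lower bound on the risk and no other information about its shape.

Our examples use misspecified targets and a rare component with a large noise level. We have not determined the smallest ratio $\rho_K/\rho_1$ that permits a peak under isotropy, or whether part 3 of Theorem 3 holds at $\ell=1$.

## References

[1] X. Li and R. Sonthalia. Least squares regression can exhibit under-parameterized double descent. *NeurIPS*, 2024. arXiv:2305.14689.

[2] M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

[3] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

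[4] G. Mel and S. Ganguli. A theory of high dimensional regression with arbitrary correlations between input features and target functions. *ICML*, 2021.

[5] L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

[6] K. H. Huang, H. Ye, S. Laha, and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

[7] M.-A. Moisescu-Pareja and E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.

[8] M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

[9] O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022. arXiv:2201.11489.

[10] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 2018.

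[11] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

[12] F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 2011.

[13] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[14] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part V, Chapter 1. Springer, 1976.

[15] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] D. E. Alexandrova, V. I. Bogachev, and A. Yu. Pilipenko. On the convergence of induced measures in variation. *Sbornik: Mathematics*, 1999.

## A Proofs

Let $\Xi\in\mathbb R^{n\times r}$ have rows $\xi_i^T$. Let $J_n$ be the diagonal matrix of the $n$ sampled noise levels. Then $X$ consists of the block $\ell\,\Xi^T$ above the block $A=ZJ_n^{1/2}/\sqrt p$, where $Z\in\mathbb R^{p\times n}$ is standard Gaussian and independent of $(J_n,\Xi,Y)$. "With high probability" means with probability tending to one.

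We use three published results.

**Fact 1** ([12]). Suppose the diagonal matrices $J_n\succ0$ are deterministic and uniformly bounded, with empirical spectral law tending to $\pi$. For $\mu>0$, let $h_\mu$ be the positive solution of $\psi(h)=c(1-\mu h)$. For deterministic matrices $\Theta_n$ of bounded trace norm,
$$\operatorname{Tr}\Theta_n\big[\mu(A^TA+\mu I)^{-1}-(I+h_\mu J_n)^{-1}\big]\to0 .$$

**Fact 2** ([13]). The largest and smallest of the $\min(p,N)$ singular values of a $p\times N$ standard Gaussian matrix lie in $[\,|\sqrt N-\sqrt p|-t,\ \sqrt N+\sqrt p+t\,]$ with probability at least $1-2e^{-t^2/2}$.

**Fact 3** ([14]). A nonzero function $\sum_{j=1}^m(a_j+b_jt)e^{-\tau_jt}$ with real parameters has at most $2m-1$ real zeros. A Laplace transform $\int_0^\infty e^{-ut}g(t)\,dt$ of a continuous $g\not\equiv0$ has, in its open interval of convergence, at most as many zeros as $g$ has sign changes.

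### A.1 Two Lemmas

The first lemma is a standard Schur complement identity.

**Lemma 1.** *Let $J\succeq0$ be a bounded operator on a real Hilbert space, and let $W$ be a finite-dimensional subspace. Define $P,S,T$ as in Section 4.2. For any vector $y$, with $y_\perp=y-Py$, and any $h\ge0$,*
$$\min_{v\in W}\langle y-v,(I+hJ)^{-1}(y-v)\rangle=\langle y_\perp,(I+hS)^{-1}y_\perp\rangle .$$
*The minimizer is $v=Py-hT(I+hS)^{-1}y_\perp$. If $aI\preceq J\preceq bI$, then $T^*T\preceq(S-aI)(bI-S)$.*

*Proof.* Put $q=(I+hS)^{-1}y_\perp$. For the stated $v$ we have $(I+hJ)q=y_\perp+hTq=y-v$. Thus $(I+hJ)^{-1}(y-v)=q$ is orthogonal to $W$, which is the optimality condition. The value is $\langle y-v,q\rangle=\langle y_\perp,q\rangle$.

For the last claim, compress $(J-aI)(bI-J)\succeq0$ to $W^\perp$. The compression of $J^2$ is $S^2+T^*T$. ∎

The second lemma turns finite matrices into Gaussian mixtures. Fix $\pi$. Let $J_0$ be a symmetric matrix whose eigenvalues are among the levels, and let $Q_k$ be its projection for the eigenvalue $\rho_k$, possibly zero. Take a standard Gaussian vector $\gamma$ and a standard Gaussian scalar $\eta$, with $\rho,\gamma,\eta$ independent. Define
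$$\iota(v)=\pi_k^{-1/2}\langle Q_kv,\gamma\rangle\quad\text{on the event }\rho=\rho_k .$$

**Lemma 2.** *Let $W_0$ be a subspace and $u\perp W_0$. Let $\sigma_k\ge0$ satisfy $\|u\|^2+\sum_k\pi_k\sigma_k^2=1$. Let the coordinates of $\xi$ be the images under $\iota$ of an orthonormal basis of $W_0$, and let $y=\iota(u)+\sigma_k\eta$ on the event $\rho=\rho_k$. Then Assumption 3 holds, $(x,y)$ is a mixture of $K$ centered Gaussians, and*
$$\omega=\omega_0+\sum_k\pi_k\sigma_k^2\,\delta_{\rho_k},\qquad D=D_0 .$$
*Here $\omega_0$ and $D_0$ are computed from $(J_0,W_0,u)$ in place of $(J,W,y)$.*

*Proof.* The map $\iota$ is an isometry with $J\iota=\iota J_0$. The variables $\eta\mathbf 1\{\rho=\rho_k\}$ are eigenvectors of $J$ orthogonal to the range of $\iota$. Hence they are eigenvectors of $S$, and $T$ annihilates them. The formulas follow. Given $\rho$, the pair $(x,y)$ is linear in $(\gamma,\eta,z)$. ∎

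### A.2 Proof of Theorem 1

**Step 1: Reduce to a weighted problem.** Put $\Pi_\mu=\mu(A^TA+\mu I)^{-1}$. Apply Fact 1 conditionally on $(J_n,\Xi,Y)$, and then the law of large numbers. This gives
$$\frac1n(Y-\Xi w)^T\Pi_\mu(Y-\Xi w)\to\mathbb E\,\frac{(y-w^T\xi)^2}{1+\rho h_\mu}\tag{4}$$
coefficient by coefficient, as quadratic polynomials in $w$. The limit is strictly convex. By Lemma 1, its minimum is $\Phi(h_\mu)$ and its minimizer has squared norm $D(h_\mu)$.

For $c<1$, let $\Pi_0$ be the projection onto $\ker A$. By Fact 2, $\|\Pi_\mu-\Pi_0\|\le C\mu$ with high probability. Also $h_\mu\to h(c)$ as $\mu\downarrow0$. Thus (4) holds at $\mu=0$ as well, with $h_0=h(c)$.

**Step 2: Identify the two measures.** Write $\beta=(w/\ell,\theta)$. Minimizing over $\theta$ gives
$$\min_\theta\ \|Y-X^T\beta\|^2+\mu\|\beta\|^2=(Y-\Xi w)^T\Pi_\mu(Y-\Xi w)+\mu\|w\|^2/\ell^2.\tag{5}$$
For $\mu>0$, the minimum over all $\beta$ is $\mu Y^T(X^TX+\mu I)^{-1}Y$. Moreover, $X^TX-A^TA$ has rank at most $r$. Therefore
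$$\int\frac{\mu\,d\alpha^n(t)}{t+\mu}\to\Phi(h_\mu),\qquad \int\frac{\mu\,d\nu^n(t)}{t+\mu}\to\int\frac{d\pi(s)}{1+sh_\mu}=1-\psi(h_\mu).\tag{6}$$
Both total masses tend to one, and both limits in (6) tend to one as $\mu\to\infty$. The continuity theorem for Stieltjes transforms gives weak limits $\alpha_c$ and $\nu_c$. Since $h_\mu$ ranges over an interval, these limits agree exactly when $\omega=\pi$.

**Step 3: Compute the inverse moments.** For $c\ne1$, the positive eigenvalues of $X^TX$ are bounded away from zero with high probability. For $c>1$, this follows from $X^TX\succeq A^TA$ and Fact 2.

For $c<1$, project off the columns of $\Xi$ and apply Fact 2. This gives $\|\ell\,\Xi a+A^T\theta\|\ge c_1\|\theta\|$ for all $a,\theta$, with $c_1>0$. The same norm is at least $\sqrt n\|a\|/2-c_2\|\theta\|$. The two bounds show that $XX^T$ is bounded below.

Consequently the integrals of $t^{-1}\mathbf 1\{t>0\}$ converge. Their limits are the derivatives at $\mu=0$ of the limits in (6).

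For $c<1$, we have $\partial_\mu h_\mu|_{\mu=0}=-ch/\psi'(h)$, so $G(c)=h(c)$. For $c>1$, we have $\mu h_\mu\to1-1/c$, so $G(c)=\mathbb E[\rho^{-1}]/(c-1)$. This proves Assumption 2. Under Assumption 1, it also gives $\|\hat\beta\|^2/d\to G(c)$.

**Step 4: Put it together.** Let $c<1$, and suppose Assumption 1 holds. With $\hat\beta=(\hat w/\ell,\hat\theta)$,
$$\mathcal R_n=\|\hat w\|^2+\bar\rho\,\|\hat\theta\|^2/p .$$
By (4) and (5) at $\mu=0$, we have $\|\hat w\|^2\to D(h)$. The training error tends to $\Phi(h)=1-\psi(h)=1-c$. Since $\hat w$ is bounded in probability, $\|\hat\theta\|^2/p\to h$. Finally, Jensen's inequality gives $c=\psi(h)\le\bar\rho h/(1+\bar\rho h)$, so $\bar\rho h\ge c/(1-c)$. ∎

### A.3 Proof of Proposition 1

We use a finite form of Naimark's dilation. Put $(t_1,t_2,t_3)=(\rho_1,\rho_{K-1},\rho_K)$. On $\mathbb R^{K-2}$, with indices $2\le k\le K-1$, define
$$S_0=\operatorname{diag}(\rho_k),\qquad u_k=\sqrt{\pi_k},\qquad \kappa_k=v_k/\sqrt{\pi_k}.$$
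Set
$$B_1=\frac{t_2I-S_0}{t_2-t_1}+\frac{\kappa\kappa^T}{(t_2-t_1)(t_3-t_1)},\qquad B_2=\frac{S_0-t_1I}{t_2-t_1}-\frac{\kappa\kappa^T}{(t_2-t_1)(t_3-t_2)},$$
$$B_3=\frac{\kappa\kappa^T}{(t_3-t_1)(t_3-t_2)}.$$
Clearly $B_1,B_3\succeq0$, and (2) is equivalent to $B_2\succeq0$. The coefficients of $\kappa\kappa^T$ are the weights of the second divided difference at $t_1,t_2,t_3$. Hence
$$\sum_iB_i=I,\qquad\sum_it_iB_i=S_0,\qquad\sum_it_i^2B_i=S_0^2+(S_0-t_1I)(t_2I-S_0)+\kappa\kappa^T .$$

The map $a\mapsto(B_1^{1/2}a,B_2^{1/2}a,B_3^{1/2}a)$ is therefore an isometry, and we identify $\mathbb R^{K-2}$ with its range. Let $W_0$ be the orthogonal complement of this range, and let $J_0=t_1I\oplus t_2I\oplus t_3I$. The compression of $J_0$ to $W_0^\perp$ is $S_0$. Its off-diagonal block $T_0$ satisfies
$$T_0^*T_0=(S_0-t_1I)(t_2I-S_0)+\kappa\kappa^T.$$
Thus $D_0$ is given by (3), and $\omega_0=\sum_{k=2}^{K-1}\pi_k\delta_{\rho_k}$. Apply Lemma 2 with $\sigma_1=\sigma_K=1$ and all other $\sigma_k=0$. Then $\omega=\pi$, and Theorem 1 finishes the proof. ∎

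### A.4 Proof of Theorem 2

**Step 1: Remove the extreme levels.** Since $\omega=\pi$, we can write $y=\sum_ky_k$ with $Sy_k=\rho_ky_k$. Lemma 1 gives
$$\|Ty_k\|^2\le(\rho_k-\rho_1)(\rho_K-\rho_k)\|y_k\|^2.$$
Hence $Ty_1=Ty_K=0$, and
$$D(h)=\Big\|\sum_{k=2}^{K-1}\frac h{1+\rho_kh}\,Ty_k\Big\|^2 .$$
Let $s_1<\dots<s_m$ be the levels with $Ty_k\ne0$, so that $m\le\max(K-2,0)$. If $m\le1$, then $D$ is nondecreasing and $\mathcal R$ is strictly increasing. This proves part 1.

**Step 2: Count the critical points.** Let $m\ge2$, and consider $E(h)=\bar\rho+D'(h)$ on the larger interval $h>-1/s_m$. The rational function $D$ is bounded at infinity and has a double pole at each $-1/s_j$. So
$$E(h)=\bar\rho+\sum_{j=1}^m\left[\frac{a_j}{(h+1/s_j)^2}+\frac{b_j}{(h+1/s_j)^3}\right],\qquad b_j<0 .$$
With $u=h+1/s_m>0$ and $\tau_j=1/s_j-1/s_m\ge0$,
$$E'(h)=-\int_0^\infty e^{-ut}\,t^2\sum_{j=1}^m\Big(a_j+\frac{b_jt}2\Big)e^{-\tau_jt}\,dt .$$
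By Fact 3, $E'$ has at most $2m-1$ zeros. By Rolle's theorem, $E$ has at most $2m$.

As $h\downarrow-1/s_m$ we have $E(h)\to-\infty$, whereas $E(0)=\bar\rho>0$. So one zero of $E$ is negative. Also $E(h)\to\bar\rho>0$ as $h\to\infty$, so $q$ peaks require at least $2q$ positive zeros. Therefore $2q+1\le2m$, and $q\le m-1\le K-3$.

**Step 3: Attain the bound.** Take $\rho_k=k$ for $k<K$, and $\rho_K=b>K$. Let $\pi_K=1/b$, and make the other weights equal. Then $\bar\rho\le K$. Given $\Lambda>0$, choose the $v_k$ by partial fractions so that
$$\sum_{k=2}^{K-1}\frac{v_k}{1+kh}=\Lambda\,\frac{\prod_{i=1}^{K-3}(h-i)}{\prod_{k=2}^{K-1}(1+kh)} .$$
Condition (2) holds once $b$ is large enough.

By (1) and (3), the risk at $h=0,1,\dots,K-3$ is bounded by a constant depending only on $K$. At the $K-3$ half-integers between these points, it is at least $c_K\Lambda^2$, where $c_K>0$ depends only on $K$. For large $\Lambda$, each of the $K-3$ intervals therefore contains a peak. ∎

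### A.5 Proof of Theorem 3

#### Step 1: Construct the mixture

Put $e=h/(1+h)$, so that $h/(1+sh)=e/(1+(s-1)e)$. For $s\in(1,2)$, these functions of $e$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at zero. Indeed, expanding at $s=1$ shows that a signed measure annihilating them annihilates $e^k$ for every $k\ge1$.

Approximating $\sqrt f$, we obtain $m\ge1$, numbers $1<s_1<\dots<s_m<2$, and nonzero $v_1,\dots,v_m$ such that
$$\Big|\Big(\sum_j\frac{v_jh}{1+s_jh}\Big)^2-f\Big(\frac h{1+h}\Big)\Big|\le\frac\varepsilon2\qquad\text{for all }h\ge0.\tag{7}$$

Next fix a small $\delta>0$, and then a large $M$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $s,v,\delta$, but not on $M$ or $c$. In the basis $e_0,\dots,e_m$ of $\mathbb R^{m+1}$, set
$$J_0=\begin{pmatrix}M^2\big(1+\sum_js_j^{-1}\big)&M\mathbf 1^T\\ M\mathbf 1&\operatorname{diag}(s_j)\end{pmatrix},\qquad W_0=\mathbb Re_0,\qquad u=\frac1M\sum_jv_je_j .$$
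The Schur complement of the lower block is $M^2$. Hence $J_0\succ0$, and
$$(J_0^{-1})_{00}=M^{-2},\qquad\operatorname{Tr}J_0=O(M^2),\qquad\operatorname{Tr}J_0^{-1}=O(1).\tag{8}$$

The eigenvalues of $J_0$ interlace strictly: $r_0<s_1<r_1<\dots<s_m<r_m$. The corresponding unit eigenvectors $q_k$ have $\langle q_k,e_0\rangle\ne0$. Also $r_0\neq1$ for large $M$, because $\det(J_0-I)$ is a nonzero affine function of $M^2$.

Put $\tau_j=u_j^2/\delta=O(M^{-2})$, and apply Lemma 2 with the following levels.

| Level | Probability | Output noise variance $\sigma^2$ |
|---|---|---|
| $r_k$, for $0\le k\le m$ | $M^{-3}$ | $1$ |
| $s_j$, for $1\le j\le m$ | $\delta$ | $1-\tau_j$ |
| $1$ | the remainder | $1$ |

Here $\omega_0=\sum_ju_j^2\delta_{s_j}$, which exactly replaces the missing noise variance. Thus $\omega=\pi$, and Assumptions 1–3 hold. Moreover,
$$D(h)=\Big(\sum_j\frac{v_jh}{1+s_jh}\Big)^2.$$
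By (8), $\mathbb E|\rho-\rho^{-1}|\le2m\delta+O(1/M)$. We also have
$$\Big|\psi(h)-\frac h{1+h}\Big|\le\mathbb E|\rho-1|\le\mathbb E|\rho-\rho^{-1}|.$$
Parts 1 and 2 now follow from (7) and the uniform continuity of $f$.

#### Step 2: Set up the comparison

Fix $c<1$. Let $Y^\circ\sim\mathcal N(0,I_n)$ be independent of everything else. We must compare $(\lambda,V^TY)$ with $(\lambda,V^TY^\circ)$.

We first treat an infinitely strong spike. Now $\Xi$ is a vector in $\mathbb R^n$. Let $B$ be the restriction of $A$ to $\Xi^\perp$. Let $\Psi(Y)$ be the list consisting of:

- $\|\Xi\|$ and $|\langle Y,\Xi\rangle|/\|\Xi\|$;
- the $p$ positive eigenvalues of $B^TB$, and the absolute coordinates of $Y$ along their eigenvectors;
- the norm of the remaining component of $Y$.

In Steps 3–5 we prove
$$\limsup d_{\mathrm{TV}}\big(\Psi(Y),\Psi(Y^\circ)\big)\le CM^{-1/2}.\tag{9}$$

Let $\mathcal F$ be generated by the sampled levels and the sampled copies of $\gamma$. We discard the event that some level occurs fewer than twice, whose probability tends to zero. Given $\mathcal F$, the rows of $B$ are independent $\mathcal N(0,S_n/p)$ vectors, where $S_n$ is the compression of $J_n$ to $\Xi^\perp$. They are conditionally independent of $Y$. Write $\bar Y=\mathbb E[Y\mid\mathcal F]$.

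#### Step 3: Bound the sampling fluctuations

Let $g_k\in\mathbb R^n$ have entry $\langle q_k,\gamma_i\rangle$ if point $i$ has level $r_k$, and zero otherwise. Put
$$w_k=M^3\|g_k\|^2/n,\qquad \Delta=\max_k|w_k-1|.$$
Each $w_k$ has mean one and variance at most $3M^3/n$. Therefore
$$\mathbb E[n\Delta^2]\le CM^3 .\tag{10}$$

The space $\mathcal E=\operatorname{span}(g_0,\dots,g_m)$ is invariant under $J_n$, and it contains $\Xi$ and $\bar Y$. In the basis $g_k/\|g_k\|$, the operator $J_n$ is $\operatorname{diag}(r_k)$. The vectors $\Xi/\sqrt n$ and $\bar Y/\sqrt n$ have coordinates $\sqrt{w_k}\langle e_0,q_k\rangle$ and $\sqrt{w_k}\langle u,q_k\rangle$.

Let $\hat s_1,\dots,\hat s_m$ be the increasing eigenvalues of $S_n$ on $\mathcal E\cap\Xi^\perp$. Let $\phi_j$ be the unit eigenvectors, and put $b_j=\langle\bar Y,\phi_j\rangle$. Since $w_k\to1$, we have $(\hat s_j,M^2b_j^2/n)\to(s_j,v_j^2)$. We claim that, with high probability,
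$$|\hat s_j-s_j|+|M^2b_j^2/n-v_j^2|\le C\Delta .\tag{11}$$

By Lemma 1,
$$\sum_j\frac{M^2b_j^2/n}{1+\hat s_jh}=M^2\min_{t\in\mathbb R}\sum_k\frac{w_k\langle u-te_0,q_k\rangle^2}{1+r_kh}.$$
The right side lies between $1-\Delta$ and $1+\Delta$ times its value when all $w_k=1$. That value is $\sum_jv_j^2/(1+s_jh)$.

Now consider the map that sends $(s_j,a_j)_{j\le m}$ to the values of $\sum_ja_j/(1+s_jh)$ at $h=1,\dots,2m$. This map does not involve $M$. Its derivative at $(s_j,v_j^2)_j$ is invertible. To see this, note that a kernel vector $(\dot s,\dot a)$ gives the rational function
$$\sum_j\left[\frac{\dot a_j}{1+s_jh}-\frac{v_j^2\dot s_jh}{(1+s_jh)^2}\right].$$
It has $2m$ zeros and a numerator of degree at most $2m-1$, so it vanishes identically. Its double poles force $\dot s=0$, and then its simple poles force $\dot a=0$. The inverse function theorem proves (11).

#### Step 4: Replace $\hat s_j$ by $s_j$

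Let $H_j$ be spanned by $\phi_j$ and the $n_j$ coordinate vectors of level $s_j$. On $H_j$,
$$S_n=s_j(I+\epsilon_j\phi_j\phi_j^T),\qquad \epsilon_j=\hat s_j/s_j-1.$$
The rest of $\Xi^\perp$ splits into the coordinate space of level $1$ and, for each $k$, the part of the coordinate space of level $r_k$ orthogonal to $g_k$. On each of these spaces $S_n$ is scalar. We call these spaces, together with the $H_j$, the *blocks*.

Let $\tilde S_n$ be obtained by setting every $\epsilon_j$ to zero. Let $\tilde\Psi$ denote the statistic $\Psi$ when $B$ is drawn with $\tilde S_n$ in place of $S_n$.

Condition on $\mathcal F$ and $Y$, and let $Y_j$ be the component of $Y$ in $H_j$. Rotate each $H_j$ by an independent Haar orthogonal map that fixes $Y_j$. This does not change the law of $\Psi(Y)$. It turns the law of $B$ into a mixture over the rotated vectors $\phi_j'$.

We bound the $\chi^2$ divergence of this mixture from the law under $\tilde S_n$ by the second moment method [15]. For small symmetric $\Gamma,\Gamma'$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+\Gamma)$ and $\mathcal N(0,I+\Gamma')$ have inner product $\det(I-\Gamma\Gamma')^{-1/2}$ under $\mathcal N(0,I)$. Hence
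$$1+\chi^2=\prod_j\mathbb E\big(1-\epsilon_j^2\langle\phi_j',\phi_j''\rangle^2\big)^{-p/2},$$
where the expectation is over two independent rotations.

Put $t_j=\langle\phi_j,Y\rangle^2/\|Y_j\|^2$. Then
$$\langle\phi_j',\phi_j''\rangle=t_j+(1-t_j)\langle o',o''\rangle,$$
where $o',o''$ are independent uniform unit vectors in dimension $n_j\to\infty$. We have $\langle\phi_j,Y\rangle^2/n\to u_j^2$ and $\|Y_j\|^2/n\to\delta$, so $t_j\to\tau_j$.

By (10) and (11), $p\epsilon_j^2$ is bounded in probability. On events where it is bounded, so is the integrand above, and bounded convergence gives
$$1+\chi^2=\exp\Big(\frac12\sum_jp\,\epsilon_j^2\tau_j^2\Big)+o_P(1).$$
With high probability the exponent is at most $Cn\Delta^2M^{-4}$, whose mean is $O(1/M)$.

Total variation is at most $\min(1,\sqrt{\chi^2})$, and $\min(1,\sqrt{e^a-1})\le\sqrt{2a}$ for $a\ge0$. Averaging over $\mathcal F$ and $Y$ yields
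$$\limsup d_{\mathrm{TV}}\big(\Psi(Y),\tilde\Psi(Y)\big)\le CM^{-1/2}.$$
For $Y^\circ$ the same argument applies with $t_j\to0$, so the corresponding distance tends to zero.

#### Step 5: Compare the block norms

Under $\tilde S_n$, the law of $B$ is invariant under rotations within each block. Given $\mathcal F$, the law of $\tilde\Psi$ therefore depends on the target vector only through its coordinate along $\Xi$ and its norms on the blocks. These variables are conditionally independent, for both $Y$ and $Y^\circ$. Their laws differ only along $\Xi$ and on the $H_j$.

*Along $\Xi$.* The two laws are $\mathcal N(\langle\bar Y,\Xi\rangle/\|\Xi\|,1)$ and $\mathcal N(0,1)$. Put $a_k=\langle u,q_k\rangle\langle e_0,q_k\rangle$, so that $\sum_ka_k=0$.

Since $r_k<2$ for $k<m$, (8) gives $\sum_{k<m}\langle e_0,q_k\rangle^2\le2M^{-2}$. By Cauchy–Schwarz,
$$|a_m|\le\sum_{k<m}|a_k|\le\sqrt2\,\|v\|M^{-2}.$$
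The inner product $\langle\bar Y,\Xi\rangle$ is a sum of $n$ independent centered terms. Hence
$$\tfrac1n\,\mathbb E\langle\bar Y,\Xi\rangle^2=3M^3\sum_ka_k^2=O(1/M).$$
As $\|\Xi\|^2/n\to1$, this coordinate contributes $O(M^{-1/2})+o(1)$ to the total variation distance.

*On $H_j$.* Let $\zeta$ be standard normal, and let $\chi^2_{n_j}$ be an independent chi-square variable. The squared norms of the two components have the laws of
$$(1-\tau_j)\chi^2_{n_j}+(b_j+\zeta)^2\qquad\text{and}\qquad\chi^2_{n_j}+\zeta^2 .$$
Condition on $\zeta$, subtract $n_j+\zeta^2$, and divide by $\sqrt{2n_j}$. A standardized chi-square law converges to $\mathcal N(0,1)$ in total variation, by Stirling's formula and Scheffé's lemma. Up to $o(1)$, we are thus comparing $\mathcal N(\theta_j,(1-\tau_j)^2)$ with $\mathcal N(0,1)$, where
$$\theta_j=\frac{(b_j^2-nu_j^2)+2b_j\zeta-\tau_j(n_j-n\delta)}{\sqrt{2n_j}} .$$
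Their distance is at most $C(|\theta_j|+\tau_j)$. By (11), with high probability,
$$|\theta_j|\le C\Big(\frac{\sqrt n\,\Delta}{M^2}+\frac{|\zeta|}M+\frac{|n_j-n\delta|}{M^2\sqrt n}\Big).$$
By (10), the right side has mean $O(M^{-1/2})$.

Summing these contributions and using Step 4 proves (9). We fix $M$ large enough that the bound in (9) is at most $\varepsilon$.

#### Step 6: Return to a finite spike

We use a special case of known results on convergence in variation [16].

**Lemma 3.** *Let $U\subset\mathbb R^N$ be open, and let $\mathbf g$ be a random vector in $U$ with a density. Let $\Psi_t(g)\in\mathbb R^k$ be smooth in $(t,g)$ near $\{0\}\times U$. If $\Psi_0(\mathbf g)$ has a density, then the law of $\Psi_t(\mathbf g)$ tends to that of $\Psi_0(\mathbf g)$ in total variation as $t\to0$.*

*Proof.* By Sard's theorem, $\mathbf g$ is almost surely a regular point of $\Psi_0$. Near such a point, appending $N-k$ coordinates makes $\Psi_t$ a diffeomorphism for all small $t$, with an inverse that is smooth in $t$. For a continuous density compactly supported in this neighborhood, the change of variables formula gives $L^1$ convergence of the image densities. Finite combinations of such densities approximate the density of $\mathbf g$ in $L^1$. Taking images does not increase total variation, so the claim follows. ∎

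Fix $n>d$ and a sequence of sampled levels in which every level occurs. Let $\mathbf g$ collect all the underlying Gaussian variables. For $t=\ell^{-2}$, define the list $\Psi_t$ to consist of:

- $\sqrt{\lambda_1}/\ell$ and $|(V^TY)_1|$;
- $\lambda_2,\dots,\lambda_d$ and $|(V^TY)_2|,\dots,|(V^TY)_d|$;
- the norm of the component of $Y$ in $\ker X$.

With $Q=(I+A^TA)^{-1}$, the Sherman–Morrison formula gives
$$(I+X^TX)^{-1}=Q-\frac{Q\,\Xi\,\Xi^TQ}{t+\Xi^TQ\,\Xi}.$$
This is smooth at $t=0$. By Lemma 1, its value there is zero on $\Xi$ and $(I+B^TB)^{-1}$ on $\Xi^\perp$. Almost surely its $d$ eigenvalues below one are simple, and the listed components of $Y$ are nonzero. Also, $\lambda_1/\ell^2$ is the top eigenvalue of $\Xi\,\Xi^T+tA^TA$, which is simple at $t=0$. Thus, on an open set of full measure, $\Psi_t$ extends smoothly across $t=0$, with $\Psi_0=\Psi(Y)$.

The statistic $\Psi(Y)$ has a density. Indeed, $\|\Xi\|$ has one. Given $\Xi$, so do the positive eigenvalues of $B^TB$. Given $\mathcal F$ and $A$, the vector $Y$ is a nondegenerate Gaussian. The same statements hold for $Y^\circ$, so Lemma 3 applies to both.

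For each $d$, there are finitely many $n\in(d,d^2]$ and finitely many sequences of levels. Choose $\ell_d$ so large that all the resulting distances between $\Psi_t$ and $\Psi_0$ are at most $1/d$.

Finally, $(\lambda,V^TY)$ is obtained from $\Psi_t$ by attaching random signs and a uniform direction in the kernel. The same randomization applies to $Y^\circ$. Hence (9) gives $\limsup\mathrm{TV}_n\le\varepsilon$. ∎

### A.6 Proof of Corollary 1

For $k\ge3$, choose $f_k$ as in Theorem 3 that equals $F(c)-c/(1-c)$ on $[1/k,1-1/k]$. Apply that theorem with $\varepsilon=1/k$, and call the result model $k$.

The convergence in Theorems 1 and 3 holds along every sequence with $d/n\to c$, and the limits in Theorem 1 are continuous in $c\ne1$. By compactness, there are increasing integers $d_k$ such that model $k$ has the following properties for all $d\ge d_k$.

- For $d/n\in[1/k,1-1/k]\cup[1+1/k,k]$, each quantity covered by Theorem 1 is within $1/k$ of its limit at $c=d/n$, with probability at least $1-1/k$. For measures we use the Lévy metric.
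- For $d/n\in[1/k,1-1/k]$, we have $\mathrm{TV}_n\le2/k$.

Use model $k$ when $d_k\le d<d_{k+1}$. As $k\to\infty$, part 1 of Theorem 3 gives $\bar\rho\to1$, $\mathbb E\rho^{-1}\to1$, and $\psi(h)\to h/(1+h)$ uniformly. By (6) and Theorem 1, the spectral measure, $G$ and the normalized squared norm tend to their values for $\rho\equiv1$. Part 2 of Theorem 3 gives $\mathcal R_n\to F(c)$, and the second property above gives $\mathrm{TV}_n\to0$. ∎
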